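# Certifying Polynomial Positivity under $SL(n,\mathbb R)$-Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

A semidefinite certificate of nonnegativity writes a polynomial as a positive semidefinite combination of fixed features. Suppose the features may be learned, and must serve a positive form $p$ together with all its linear transforms of condition number at most $\kappa$. How large must the certificate be?

For weighted sums of squares, with arbitrary nonnegative weights and arbitrary degrees, we show that the hyperplane sections of $p$ decide the answer, outside a set of forms of measure zero. If $p$ is not a sum of squares but is strictly one on every hyperplane, the optimal size lies between $\Omega(\log\kappa)$ and $(\log\kappa)^{O(\log\log\log\kappa)}$. If some hyperplane section is not a sum of squares, the optimal size is $\kappa^{\Theta(1)}$. Hilbert's classification therefore shifts by exactly one variable, to include all positive ternary forms and quaternary quartics.

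The small certificates use a locally decodable code, and they must break symmetry: for any positive form that is not a sum of squares, rotation-equivariant features require size $\Omega(\kappa)$. Finally, in each even degree at least four and a sufficiently large fixed number of variables, every semidefinite program that approximates the cone of nonnegative forms from inside to accuracy $\epsilon$ has size $\epsilon^{-\Omega(1)}$.

## 1 Introduction

Nonnegativity of a polynomial is unaffected by a linear change of variables, but the cost of proving it can change greatly. Lawrence and Harris (2023) met this issue when training neural networks to predict Gram matrix certificates for binary forms. They proved that a tensor product architecture with exact $SL(2,\mathbb R)$-equivariance cannot approximate their target, and turned to rotation-equivariance and data augmentation instead. Their errors depended strongly on the condition numbers of the transformations involved. They left forms in more variables to future work.

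In more variables, a question arises before any network is trained. Every nonnegative binary form is a sum of squares (SOS), so monomials always suffice as features. From three variables on this fails, and the features must be chosen too. The usual choice is a high level of an SOS hierarchy, which is rotation-equivariant and grows polynomially with the condition number. Can features adapted to the data do much better? If so, can they remain equivariant?

We study these questions for the dataset obtained by augmenting one positive form with all transformations of condition number at most $\kappa$. The features must be shared by the whole dataset. This is the situation when features are trained once and then reused. It is also the situation when the form is a decision variable in a convex program, so that it cannot be preconditioned in advance.

The answer depends on a geometric property of the form. If its hyperplane sections are strictly SOS, nearly polylogarithmically many features suffice. Unless the form is itself SOS, no rotation-equivariant choice comes close. If one hyperplane section fails to be SOS, no choice of weights avoids polynomial growth.

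### 1.1 Our Contributions

Throughout, the form is fixed and $\kappa\to\infty$. Precise statements are in Section 3.

First, we classify the cost of weighted SOS certificates into three regimes: bounded, nearly polylogarithmic, and polynomial (Theorem 1). Only forms on the boundary of one convex cone are left undecided. This determines exactly the dimensions and degrees in which every positive form has subpolynomial cost (Corollary 2).

Second, we prove that equivariant features are expensive (Theorem 3). For positive non-SOS ternary forms and quaternary quartics, they need size $\Omega(\kappa)$, while size $(\log\kappa)^{O(\log\log\log\kappa)}$ suffices without equivariance.

Third, when the form has a non-SOS section of sufficiently large codimension, we prove a polynomial lower bound for arbitrary semidefinite certificates (Theorem 4). In a sufficiently large fixed dimension, this makes Scheiderer's non-representability theorem quantitative (Corollary 5).

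### 1.2 Related Work

**Equivariance and lifts.** The obstruction of Lawrence and Harris (2023) concerns the network that predicts a Gram matrix. Ours concerns the features in which that matrix is written. Gouveia et al. (2013) identified such features with semidefinite lifts of convex sets. Fawzi et al. (2015) proved lower bounds for equivariant lifts of polytopes.

**Polynomial problems.** Hilbert (1888) determined when every nonnegative form is SOS. Reznick (1995) showed that every positive form becomes SOS after multiplication by a power of $|x|^2$. By Fang and Fawzi (2021), this hierarchy reaches accuracy $\epsilon$ with size $O(\epsilon^{-(n-1)/2})$, which gives size polynomial in $\kappa$ for our task. Blomenhofer et al. (2026) study optimal degree bounds for the standard hierarchies.

Reznick (2005) ruled out a uniform denominator. Scheiderer (2018) ruled out any exact semidefinite lift of the nonnegative cone outside Hilbert's cases; see also Bodirsky et al. (2022). Averkov (2019) found the optimal block size for the SOS cone itself. The lower bounds of Lee et al. (2015) let the dimension grow. We know of no earlier subpolynomial upper bound in $\kappa$ for a positive non-SOS form, and no published polynomial lower bound in $1/\epsilon$ for arbitrary lifts of the nonnegative cone in fixed dimension.

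**Techniques.** Our folding identity comes from the reflection constructions of Ben-Tal and Nemirovski (2001) and Bogomolov et al. (2015). Decoding a low-degree polynomial along random lines goes back to Beaver and Feigenbaum (1990); see also Katz and Trevisan (2000). All our lower bounds end by rescaling near a point, as in Reznick (2005) and Scheiderer (2018). Theorem 4 also uses a normalization in the spirit of Briët et al. (2015), the smoothing property of Radon transforms (Natterer, 1986), and the idea of Lee et al. (2015) of replacing a factor by one of low degree.

## 2 Preliminaries

**Forms.** Fix $n\ge3$ and $d\ge1$. Unless stated otherwise, a *form* is a homogeneous polynomial of degree $2d$ on $\mathbb R^n$. It is *positive* if it is positive away from the origin. We write $x^{[D]}$ for the vector of monomials of degree $D$. A form $p$ is *strictly SOS* on a linear subspace $H$ if $p-\gamma|x|^{2d}$ is SOS on $H$ for some $\gamma>0$. Equivalently, $p|_H$ lies in the interior of the SOS cone.

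We use three standard facts. The cone of SOS polynomials of degree at most $2d$ is closed. A form is SOS exactly when its dehomogenization is. By Hilbert's theorem, all nonnegative forms of degree $2d$ in $m$ variables are SOS exactly when $m\le2$, $d=1$, or $(m,2d)=(3,4)$.

**Special linear group.** The condition number $\operatorname{cond}(g)$ is the ratio of the extreme singular values of $g$. The augmented dataset of $p$ is
$$\mathcal O_\kappa(p)=\{p\circ g:\ g\in SL(n,\mathbb R),\ \operatorname{cond}(g)\le\kappa\}.$$
Rotating $p$ does not change this set. Positive scalings do not affect certification, so we may use any $g$ of positive determinant.

**Classical inequalities.** Markov's inequality states that a polynomial of degree $D$ on $[-R,R]$ satisfies $\|f'\|_\infty\le D^2R^{-1}\|f\|_\infty$. Bernstein's inequality states that a trigonometric polynomial of degree $D$ satisfies $\|f'\|_\infty\le D\|f\|_\infty$. Both extend to vector-valued $f$ by pairing with unit vectors. Jackson's theorem states that a $C^j$ function on $\mathbb R^l$ is, on a fixed cube, within $O(D^{-j}\|f\|_{C^j})$ of a polynomial of degree $D$.

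Constants may depend on $n$, $d$ and $p$, but never on $\kappa$ or on the features.

## 3 Task: One certificate format for an augmented dataset

A *format* of size $r$ is any map $\Phi$ from the unit sphere to the positive semidefinite $r\times r$ matrices. No regularity is assumed. We extend it by $\Phi(x)=|x|^{2d}\Phi(x/|x|)$. It *certifies* a form $q$ if some $Q\succeq0$ satisfies
$$q(x)=\operatorname{tr}(Q\,\Phi(x))\qquad\text{for all }x\ne0.$$
Finding $Q$ is a semidefinite program whose equations are linear in $(Q,q)$.

Conversely, suppose a set of nonnegative forms has a *lift of size $r$*, meaning that it is a linear image of an affine slice of the $r\times r$ semidefinite cone. Then one format of size at most $r+1$ certifies the whole set (Gouveia et al., 2013). Indeed, restrict to the smallest face containing the slice, where strong duality holds. Evaluation at $x$ then equals $\operatorname{tr}(Q\Phi(x))+c(x)$ on the slice, with $\Phi(x)\succeq0$ and $c(x)\ge0$.

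A format is *weighted* if it is block diagonal, with blocks $w_i(x)\,x^{[D_i]}x^{[D_i]T}$ for arbitrary functions $w_i\ge0$ and arbitrary degrees $D_i$. Its certificates are the identities
$$q=\sum_i w_i\,\sigma_i,\qquad \sigma_i\text{ SOS of degree }2D_i.$$
This class includes certificates with a fixed denominator, Putinar and Schmüdgen certificates, and certificates on a fixed subdivision. It also includes any learned gating of SOS blocks. Let $W_p(\kappa)$ be the least size of a weighted format certifying all of $\mathcal O_\kappa(p)$.

**Theorem 1.** *Let $p$ be a positive form. There are $c,C>0$ such that the following hold for all large $\kappa$.*

1. *If $p$ is SOS, then $W_p(\kappa)\le\binom{n+d-1}{d}$.*
2. *If $p$ is not SOS but is strictly SOS on every hyperplane, then*
$$c\log\kappa\le W_p(\kappa)\le(\log\kappa)^{C\log\log\log\kappa}.$$
3. *If $p$ is not SOS on some hyperplane, then $\kappa^c\le W_p(\kappa)\le\kappa^{n-3+o(1)}$.*

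The forms that are SOS on every hyperplane make up a closed convex cone. Any positive form not covered by the theorem lies on its boundary, which has measure zero.

**Corollary 2.** *For $n\ge3$, every positive form satisfies $W_p(\kappa)=\kappa^{o(1)}$ if and only if $n=3$, $d=1$, or $(n,2d)=(4,4)$.*

*Proof.* In these cases, Hilbert's theorem makes every positive form strictly SOS on every hyperplane. Otherwise, take a nonnegative non-SOS form in $n-1$ variables and add a small positive multiple of $|x|^{2d}$. Part 3 applies to the result. ∎

Call $\Phi$ *rotation-equivariant* if $\Phi(gx)=\rho(g)\Phi(x)\rho(g)^T$ for a continuous representation $\rho$ of $SO(n)$. A special case is $\Phi=\phi\phi^T$ for an *equivariant feature vector*, that is, one satisfying $\phi(gx)=\rho(g)\phi(x)$.

**Theorem 3.** *Let $p$ be positive and not SOS. Every rotation-equivariant format certifying $\mathcal O_\kappa(p)$ has size $\Omega(\kappa)$. If it comes from an equivariant feature vector, it has size $\Omega(\kappa^{n-2})$.*

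**Theorem 4.** *Let $p$ be positive and not SOS on some subspace of dimension $m$. Put $\theta=m+2+(2d+1)(2d+2)$, and assume $n\ge2m+12d\theta+6$. Then every format certifying $\mathcal O_\kappa(p)$ has size $\Omega(\kappa^{1/(3\theta)})$.*

**Corollary 5.** *For each $d\ge2$ there are $n_0$ and $c>0$ with the following property. Fix $n\ge n_0$. If a set of nonnegative forms contains every positive $q$ with $\min q\ge\epsilon\max q$ on the unit sphere, then each of its lifts has size $\Omega(\epsilon^{-c})$.*

*Proof.* By Hilbert's theorem, some positive $p$ is not SOS on a subspace of dimension four. On the sphere, every $q\in\mathcal O_\kappa(p)$ has $\min q/\max q=\Omega(\kappa^{-2d})$. Apply Theorem 4 with $\kappa$ a small multiple of $\epsilon^{-1/(2d)}$. ∎

Part 1 of Theorem 1 is the ordinary Gram matrix certificate. Section 4 proves the other upper bounds, and Section 5 proves all the lower bounds.

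## 4 A format of nearly polylogarithmic size

**Theorem 6.** *Let $0\le k\le n-3$ and $\gamma>0$. For large $\kappa$, there is a weighted format with all $D_i=d$ and size*
$$\kappa^k(\log\kappa)^{O(\log\log\log\kappa)}$$
*that certifies $\mathcal O_\kappa(p)$ for every form $p$ such that $|p|\le1$ on the unit sphere and $p-\gamma|x|^{2d}$ is SOS on every subspace of codimension $k+1$. The constants depend only on $n,d,\gamma$.*

If $p$ is strictly SOS on all subspaces of a given dimension, compactness of the Grassmannian supplies a uniform $\gamma$. Taking $k=0$ therefore gives the upper bound in part 2 of Theorem 1. Taking $k=n-3$ gives the one in part 3, since positive binary forms are strictly SOS.

For a family of nonnegative weights, write $F\lesssim G$ if $G-F$ is a sum of weights multiplied by globally nonnegative polynomials of degree at most two. This symbol denotes an exact certificate and hides no constant. We write $\operatorname{cone}(\mathcal A)$ for the nonnegative linear combinations of a family $\mathcal A$.

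### 4.1 Reduction to a quadratic inequality

It suffices to prove that the transformed point is close, on average, to subspaces on which $p$ is SOS.

**Lemma 7.** *There is $\delta_0=\delta_0(n,d,\gamma)>0$ with the following property. Let $p$ be as in Theorem 6, and let $y$ be an affine function of the variables with values in $\mathbb R^n$. Let $E_j$ be functions in the cone of the weights with $\sum_jE_j=1$, and let $H_j$ be subspaces of codimension $k+1$. If*
$$\sum_jE_j\operatorname{dist}(y,H_j)^2\lesssim\delta_0|y|^2,\tag{1}$$
*then $p(y)$ is a sum of weights times SOS polynomials of degree at most $2d$.*

*Proof.* We claim that for some $K=K(n,d,\gamma)$ and every subspace $H$ of codimension $k+1$, the form
$$p_H=p+K\operatorname{dist}(y,H)^2|y|^{2d-2}-\tfrac\gamma2|y|^{2d}$$
is SOS. Choose orthonormal coordinates with $H=\{y_1=\dots=y_{k+1}=0\}$. Then $p-\gamma|y|^{2d}$ is an SOS form in the remaining variables, plus a bounded combination of monomials $y_im_1m_2$. Here $i\le k+1$, $\deg m_1=d-1$ and $\deg m_2=d$.

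For every $\eta>0$, the expression
$$\pm y_im_1m_2+\eta m_2^2+\tfrac1{4\eta}y_i^2m_1^2$$
is a square. Both $|y|^{2d}-m_2^2$ and $\operatorname{dist}(y,H)^2|y|^{2d-2}-y_i^2m_1^2$ are SOS. Taking $\eta$ small and then $K$ large proves the claim.

With $\delta_0=\gamma/(2K)$, the required certificate is
$$p(y)=\sum_jE_j\,p_{H_j}(y)+K|y|^{2d-2}\Big(\delta_0|y|^2-\sum_jE_j\operatorname{dist}(y,H_j)^2\Big).\qquad∎$$

### 4.2 A certified equality test

A fine subdivision would give (1), but it would need an indicator for every cell. In one direction, we replace the indicator by an approximate test that two cell labels agree. The accuracy of this test must itself have a small certificate.

**Lemma 8.** *Fix $\delta\in(0,1)$. For large $B$, there is a family $\mathcal A$ of $B^{O(\log\log B)}$ nonnegative functions of $a\in\{0,1\}^B$ with the following property. For every $b\in\{0,1\}^B$, put $c_j=\mathbf 1[a_j\ne b_j]$. There is a function $E$ such that $\operatorname{cone}(\mathcal A)$ contains*
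$$E,\qquad 1-E,\qquad \sum_{j}c_j-(1-E),\qquad c_j,\qquad c_j(\delta-E)\qquad(1\le j\le B).$$

*Proof.* Put $\ell=\lceil\log_2B\rceil$. Choose a prime field $\mathbb F$ with $1+\ell/\delta\le|\mathbb F|=O(\ell)$, and distinct points $\xi_1,\dots,\xi_B\in\{0,1\}^\ell\subset\mathbb F^\ell$. Let $e_j$ be the multilinear polynomial that is one at $\xi_j$ and zero at the other Boolean points. Define
$$f_a=\sum_ja_je_j,\qquad E(a)=\Pr_{\xi\in\mathbb F^\ell}\big[f_a(\xi)=f_b(\xi)\big].$$
For each $j$ and each $\xi\in\mathbb F^\ell$, consider two statistics of $a$:

- the pair $\big(\sum_{i<j}a_ie_i(\xi),\,a_j\big)$;
- the polynomial $\lambda\mapsto f_a(\xi_j+\lambda\xi)$, which has degree at most $\ell$.

Let $\mathcal A$ consist of the indicators of all level sets of these statistics. It has at most $3B|\mathbb F|^{2\ell+1}=B^{O(\log\log B)}$ members. Its cone contains every nonnegative function of a single statistic.

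Fix $\xi$, and put $\eta_j=\mathbf 1\big[\sum_{i\le j}(a_i-b_i)e_i(\xi)\ne0\big]$, with $\eta_0=0$. Each of $\eta_B$, $1-\eta_B$, $c_j$ and $c_j+\eta_{j-1}-\eta_j$ is a nonnegative function of one statistic of the first kind. The last functions sum to $\sum_jc_j-\eta_B$, and the average of $\eta_B$ over $\xi$ is $1-E$. This proves the first four memberships.

For the fifth, let $E_{j,\xi}$ be the fraction of $\lambda\ne0$ for which $f_a$ and $f_b$ agree at $\xi_j+\lambda\xi$. Its average over $\xi$ is $E$. If $c_j=1$, the two univariate polynomials differ at $\lambda=0$, so
$$E_{j,\xi}\le\frac{\ell}{|\mathbb F|-1}\le\delta.$$
Thus $c_j(\delta-E_{j,\xi})$ is a nonnegative function of one statistic of the second kind. Average over $\xi$. ∎

### 4.3 Format details

We first prove the analogue of (1) in the plane.

**Lemma 9.** *Fix $\delta\in(0,1)$. For large $\kappa$, there is a family $\mathcal B$ of $(\log\kappa)^{O(\log\log\log\kappa)}$ nonnegative weights on $[-1,1]$ with the following property. Let*
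$$z(s)=\big(1,\lambda(s-s_*)\big),\qquad \kappa^{-2}\le\lambda\le\kappa^2,\qquad|\lambda s_*|\le\kappa^2.$$
*Then there are lines $L_j\subset\mathbb R^2$ through the origin and functions $E_j\in\operatorname{cone}(\mathcal B)$ with $\sum_jE_j=1$ and*
$$\sum_jE_j\operatorname{dist}(z,L_j)^2\lesssim2\delta|z|^2.$$

*Proof.* Choose $A$ with $32/A^2\le\delta/2$. Choose $h$, the reciprocal of an even integer, with $(4A^2+32)h^2\le\delta/2$.

**Scaling.** Pick the integer $e$ for which $A'=\lambda/2^e$ lies in $[A,2A)$. Pick $o\in\{0,1\}$ so that $Y^*=2^es_*+o$ is within $1/2$ of an odd integer. With $X=2^es+o$, we have
$$z=\big(1,A'(X-Y^*)\big).$$
There are only $O(\log\kappa)$ possible pairs $(e,o)$. We construct weights for each pair and take their union.

**Folding.** Let $B=\lceil\log_2(\kappa^2+3)\rceil$. For $|X|\le2^B$, define
$$X_1=X,\qquad X_{j+1}=|X_j|-2^{B-j},\qquad a_j(X)=\mathbf 1[X_j<0]\qquad(1\le j\le B).$$
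Then $|X_{B+1}|\le1$. The first $B-1$ folds preserve the distance to $2\mathbb Z$, so
$$|X_j|\ge\operatorname{dist}(X,2\mathbb Z)=1-|X_{B+1}|\qquad(j\le B).\tag{2}$$
Call an open interval between consecutive even integers a *cell*. On each cell, $a(X)$ is constant and $X\mapsto X_{B+1}$ is an isometry onto $(-1,1)$.

Fold a second point $Y$ in the same way, and put $c_j=\mathbf 1[a_j(X)\ne a_j(Y)]$. Since $(X_j-Y_j)^2=(X_{j+1}-Y_{j+1})^2+4|X_j||Y_j|c_j$, we obtain
$$(X-Y)^2=4\sum_{j=1}^B|X_j||Y_j|\,c_j+(X_{B+1}-Y_{B+1})^2.\tag{3}$$

**Weights.** Partition $[-1,1]$ into intervals of length $h$. For the interval with midpoint $\mu$, let $\chi_\mu$ indicate that it contains $X_{B+1}$, and put $\psi_\mu=(X_{B+1}-\mu)^2$. Let $\iota=\mathbf 1[\,|X_{B+1}|\le3/4\,]$. The weights are the products of a member of $\mathcal A$, evaluated at $a(X)$, with one of the functions
$$1,\quad\iota,\quad1-\iota,\quad|X_j|,\quad4|X_j|-\iota,\quad16\psi_\mu-(1-\iota)\ \ (|\mu|\le\tfrac12),$$
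$$\chi_\mu,\quad\chi_\mu|X_j|,\quad\chi_\mu\psi_\mu,\quad\chi_\mu(h^2-\psi_\mu).$$
These $O(B)$ functions are nonnegative, by (2) and the definition of $\iota$. Given $(e,o)$, they do not depend on $\lambda$ or $s_*$. The total number of weights is as claimed.

**Two certificates.** Let $Y^\mu$ be the point in the cell of $Y^*$ that folds to $\mu$. All these points have the label $b=a(Y^*)$. Take $E$ from Lemma 8 for this label. There is $\mu_0$ with $|\mu_0|\le1/2$ such that $Y=Y^{\mu_0}$ satisfies $|Y-Y^*|\le h$. By (3),
$$\begin{aligned}
16(X-Y)^2-(1-E)={}&\sum_j(64|Y_j|-4)|X_j|c_j+\sum_j(4|X_j|-\iota)c_j\\
&+\iota\Big(\sum_jc_j-(1-E)\Big)+\big(16\psi_{\mu_0}-(1-\iota)\big)+(1-\iota)E.
\end{aligned}\tag{4}$$
Each term is in $\operatorname{cone}(\mathcal B)$, because $|Y_j|\ge1/2$ by (2). Similarly,
$$\begin{aligned}
\chi_\mu\big[(\delta-E)(X-Y^\mu)^2+h^2\big]={}&\sum_j4|Y^\mu_j|\,\chi_\mu|X_j|\,c_j(\delta-E)\\
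&+(\delta+1-E)\chi_\mu\psi_\mu+\chi_\mu(h^2-\psi_\mu)
\end{aligned}\tag{5}$$
is in $\operatorname{cone}(\mathcal B)$.

**Partition of unity.** Let $L_\mu$ be spanned by $(1,A'(Y^\mu-Y^*))$, and let $L_\infty$ be spanned by $(0,1)$. Put $E_\mu=\chi_\mu E$ and $E_\infty=1-E$.

We have $\operatorname{dist}(z,L_\mu)^2=\nu_\mu(X-Y^\mu)^2$ for a constant $0<\nu_\mu\le4A^2$. Hence (5) gives
$$\sum_\mu E_\mu\operatorname{dist}(z,L_\mu)^2\lesssim\sum_\mu\chi_\mu\big(\delta\operatorname{dist}(z,L_\mu)^2+4A^2h^2\big)\lesssim(\delta+4A^2h^2)|z|^2.$$
Since $\operatorname{dist}(z,L_\infty)=1$, equation (4) gives
$$E_\infty\operatorname{dist}(z,L_\infty)^2\lesssim16(X-Y)^2\lesssim32(X-Y^*)^2+32h^2\lesssim(32A^{-2}+32h^2)|z|^2.$$
Adding the two inequalities finishes the proof. ∎

*Proof of Theorem 6.* Partition $\mathbb R^n\setminus\{0\}$ according to the first coordinate of largest absolute value. We build a format on each part and multiply its weights by the indicator of that part. After permuting coordinates and dehomogenizing, the points are
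$$x=(1,u,s,t),\qquad u\in[-1,1]^k,\quad s\in[-1,1],\quad t\in[-1,1]^{n-k-2}.$$
Fix $\delta=\min(\delta_0/18,1/2)$. Partition $[-1,1]^k$ into $O(\kappa^k)$ cubes so that $\kappa^2|u-u_0|^2\le\delta$ on the cube with center $u_0$. On each cube, use the weights $\mathcal B$ in the variable $s$, together with the weight $\delta-\kappa^2|u-u_0|^2$. Extend them by zero. This format has the required size.

Now let $\operatorname{cond}(g)\le\kappa$, and scale $g$ so that its singular values lie in $[1,\kappa]$. On a given cube, put $y=g(1,u,s,t)$ and $y'=g(1,u_0,s,t)$. Then
$$|y-y'|^2\lesssim\kappa^2|u-u_0|^2\lesssim\delta\lesssim\delta|y|^2.\tag{6}$$
Let $T$ be the image under $g$ of the $t$-coordinate subspace. The orthogonal projection of $y'$ onto $T^\perp$ depends only on $s$. It can be written as
$$\alpha f_0+\beta(s-s_*)f_1$$
with $f_0,f_1$ orthonormal. The singular value bounds give $\alpha\ge1$, $1\le\beta\le\kappa$, and $\alpha^2+\beta^2s_*^2\le n\kappa^2$. For large $\kappa$, Lemma 9 therefore applies with $\lambda=\beta/\alpha$.

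Regard its lines $L_j$ as subspaces of $\operatorname{span}(f_0,f_1)$, and put $H_j=L_j\oplus T$. These subspaces have codimension $k+1$, and
$$\sum_jE_j\operatorname{dist}(y',H_j)^2\lesssim2\delta|y'|^2.$$
Combining this with (6), we get
$$\sum_jE_j\operatorname{dist}(y,H_j)^2\lesssim4\delta|y'|^2+2|y-y'|^2\lesssim8\delta|y|^2+10|y-y'|^2\lesssim18\delta|y|^2.$$
Lemma 7 now certifies $p(gx)$ on the cube. Homogenizing the SOS polynomials completes the proof. ∎

## 5 Lack of smaller formats

Each lower bound follows the same plan. We apply an ill-conditioned transformation and show that a small format behaves locally like a polynomial format of low degree. This forces $p$, or a section of $p$, to be SOS.

### 5.1 Two facts about polynomials

Write $\Gamma_R=\mathbb Z^l\cap[-R,R]^l$.

**Lemma 10.** *Let $\mathcal P$ be a compact set of non-SOS polynomials of degree at most $2d$ in $l$ variables. There are $\epsilon_0>0$ and an integer $C_0$ with the following property. If $D\ge1$ is an integer, $R=C_0D^{2d+2}$, and $\sigma$ is SOS of degree at most $2D$, then*
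$$\max_{\Gamma_R}|\sigma-P|>\epsilon_0\qquad\text{for every }P\in\mathcal P.$$

*Proof.* Suppose the maximum is at most $\epsilon_0\le1$. Write $\sigma=|F|^2$, with $F$ a vector of polynomials of degree at most $D$. Then $|F|=O(R^d)$ on $\Gamma_R$.

By Markov's inequality, the value of $F$ at a point of $[-R,R]^l$ differs from its value at a nearest grid point by at most $\frac{lD^2}{2R}\sup|F|$. If $C_0\ge l$, it follows that $|F|=O(R^d)$ on the whole cube. Applying Markov's inequality $d+1$ more times bounds all derivatives of order $d+1$ by $O(D^{2d+2}/R)=O(1/C_0)$.

Let $F_d$ be the Taylor polynomial of $F$ of degree $d$ at the origin, and take $C_0\ge d$. On $\Gamma_d$, the SOS polynomial $|F_d|^2$ is within $\epsilon_0+O(1/C_0)$ of $P$. The maximum absolute value on $\Gamma_d$ is a norm on polynomials of degree at most $2d$, and $\mathcal P$ has positive distance from the SOS cone. This is a contradiction for small $\epsilon_0$ and large $C_0$. ∎

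**Lemma 11.** *Given $Z$ polynomials of degree at most $\Delta$ in $l$ variables, put $\Lambda=4lZ(\Delta+1)^{l+2}$. There is $t_0\in[0,1]^l$ such that each of them satisfies*
$$|f(t)-f(t_0)|\le\big(e^{\Lambda\|t-t_0\|_1}-1\big)|f(t_0)|\qquad\text{for all }t.$$
*In particular, $f(t_0)=0$ implies that $f$ vanishes identically.*

*Proof.* A nonzero univariate polynomial of degree at most $\Delta$ satisfies $|f'|\le\Lambda|f|$ except within distance $\Delta/\Lambda$ of a complex root. The exceptional set has length at most $2\Delta^2/\Lambda$. Apply this in each coordinate direction to every partial derivative of every given polynomial. By Fubini's theorem, the exceptional sets cover at most half of the unit cube. At a remaining point, $|\partial^\alpha f(t_0)|\le\Lambda^{|\alpha|}|f(t_0)|$ for all $\alpha$. Sum the Taylor expansion. ∎

### 5.2 Weighted formats

In this subsection, a weighted format of size $r$ certifies $\mathcal O_\kappa(p)$. It has at most $r$ blocks, and every $D_i$ is at most $r$. From here through Section 5.3, $K=\lfloor\kappa/C\rfloor$, where the constant $C$ is large enough that all transformations used have condition number at most $\kappa$.

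*Proof of the lower bound in Theorem 1, part 2.* We use only that $P(\tau)=p(1,\tau)$ is not SOS. Put $l=n-1$. For each $b\in[0,1]^l$ we have a certificate
$$q_b(t):=P(K(t-b))=\sum_iw_i(t)\,\sigma_{i,b}(t).$$
The tuples $(q_b,\sigma_{1,b},\sigma_{2,b},\dots)$ span a finite-dimensional space. Choose finitely many $b$ whose tuples span it, and collect the corresponding polynomials into vectors $\mathbf q(t)$ and $\boldsymbol\sigma_i(t)$.

For each set $I$ of blocks, let $\Delta_I(t)$ be the Gram determinant of the vectors $\boldsymbol\sigma_i(t)$, $i\in I$. Let $\nu_{I,i}/\Delta_I$ be the least squares coefficients of $\mathbf q$ in these vectors, as given by Cramer's rule. Put
$$\rho_I=\Big|\Delta_I\mathbf q-\sum_{i\in I}\nu_{I,i}\boldsymbol\sigma_i\Big|^2.$$
The $\Delta_I$, $\nu_{I,i}$ and $\rho_I$ are at most $(r+2)2^r$ polynomials of degree $O(r^2)$. Apply Lemma 11 to them, obtaining a point $t_0$ and $\Lambda=2^{O(r)}$.

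By Carathéodory's theorem, $\mathbf q(t_0)$ is a positive combination of linearly independent vectors $\boldsymbol\sigma_i(t_0)$, $i\in I$. For this $I$ we have $\Delta_I(t_0)>0$, $\nu_{I,i}(t_0)>0$ and $\rho_I(t_0)=0$. Thus $\rho_I$ vanishes identically. By linearity,
$$\Delta_Iq_b=\sum_{i\in I}\nu_{I,i}\,\sigma_{i,b}$$
holds for every $b$, including $b=t_0$. Define the SOS polynomial
$$\sigma(\tau)=\sum_{i\in I}\frac{\nu_{I,i}(t_0)}{\Delta_I(t_0)}\,\sigma_{i,t_0}(t_0+\tau/K).$$
Let $R=C_0r^{2d+2}$. If $\Lambda R/K$ is small, freezing the coefficients changes each nonnegative summand by a factor $1+O(\Lambda R/K)$ on $\Gamma_R$. Hence $|\sigma-P|=O(\Lambda R^{2d+1}/K)$ there. Lemma 10 forces $K\le2^{O(r)}$. ∎

*Proof of the lower bound in Theorem 1, part 3.* After a rotation, $P(\tau)=p(1,0,\tau)$ is not SOS, where $\tau\in\mathbb R^l$ and $l=n-2$. For $a,b\in[0,1]^l$, we have a certificate
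$$p\big(1,s,K(t-as-b)\big)=\sum_iw_i(s,t)\,\sigma_{i,a,b}(s,t).$$
We evaluate it at $x(s,\tau)=(s,\,as+b+\tau/K)$, where the left side equals $p(1,s,\tau)$. Put
$$R=C_0r^{2d+2},\qquad M=C_1r^2R^{2d+l},$$
where $C_1$ is a large integer. In particular, $2r^2|\Gamma_R|\le M$. We assume $K\ge M^{18}$ and derive a contradiction. Since $M$ is polynomial in $r$, this proves the claim.

Divide $[0,1/M)$ into $M^4$ equal intervals. Each has length $M^{-5}$ and contains $M^6$ points of $M^{-11}\mathbb Z$. Choose an interval $J$ uniformly at random; averages over $J$ will be over these points. Independently, choose $(a,b)$ uniformly from $([0,1)\cap G^{-1}\mathbb Z)^{2l}$. Here $G$ is a common denominator for the finitely many translations in (8) below.

**The polynomials are nearly constant along $J$.** Fix $(a,b)$. Consider the nonzero polynomials among
$$s\mapsto\sigma_{i,a,b}(x(s,\tau)),\qquad\tau\in\Gamma_R.$$
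They have at most $M$ complex roots in total. At most $4M^3$ intervals come within distance $M^{-3}$ of one of these roots. On any other interval, their logarithmic derivatives are at most $2rM^3$ in absolute value. So, with probability $1-O(1/M)$, each varies along $J$ by a factor at most
$$\exp(2r/M^2)\le1+1/M.\tag{7}$$

**The weights have nearly the same distribution for every $\tau$.** Say that $w_i$ has level $\alpha\in\mathbb Z$ at a point if $(1+1/M)^\alpha\le w_i<(1+1/M)^{\alpha+1}$ there. Let $f_i\in\ell^2(\mathbb Z)$ be the unit coordinate vector of this level, or zero where $w_i=0$. Let $\pi_{i,\tau}$ be the average of $f_i(x(s,\tau))$ over $J$.

Fix $i$, $\tau$ and $J$, and put $Z_s=f_i(x(s,\tau))-f_i(x(s,0))$. For $s\ne s'$, the translation
$$(a,b)\mapsto\Big(a+\frac{\tau}{K(s-s')},\ b-\frac{s'\tau}{K(s-s')}\Big)\tag{8}$$
moves $x(s,0)$ to $x(s,\tau)$ and leaves $Z_{s'}$ unchanged. It changes the law of $(a,b)$ by $O(RM^{11}/K)=O(M^{-6})$ in total variation. Therefore $|\mathbb E\langle Z_s,Z_{s'}\rangle|=O(M^{-6})$. Including the diagonal terms gives
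$$\mathbb E\|\pi_{i,\tau}-\pi_{i,0}\|_2^2=O(M^{-6}).$$
There are at most $M$ pairs $(i,\tau)$. Thus, with probability $1-O(1/M)$,
$$\|\pi_{i,\tau}-\pi_{i,0}\|_2\le M^{-2}\qquad\text{for all }i\text{ and all }\tau\in\Gamma_R.\tag{9}$$

**Averaging the certificate.** Fix $a,b,J$ satisfying (7) and (9), and a point $s_0\in J$. Put $\sigma_i(\tau)=\sigma_{i,a,b}(x(s_0,\tau))$, and define
$$\omega_{i,\tau}=\sum_\alpha(1+1/M)^\alpha\,\pi_{i,\tau}(\alpha),\qquad \omega_i=\sum_\alpha(1+1/M)^\alpha\min_{\tau\in\Gamma_R}\pi_{i,\tau}(\alpha).$$
Averaging the certificate over $J$ gives
$$\sum_i\omega_{i,\tau}\,\sigma_i(\tau)=P(\tau)+O(R^{2d}/M)\qquad(\tau\in\Gamma_R).$$
Every summand of the certificate is at most its left side. So $(1+1/M)^\alpha\sigma_i(\tau)=O(R^{2d})$ whenever $\pi_{i,\tau}(\alpha)>0$. Summing a geometric series over these levels and using (9), we find
$$0\le(\omega_{i,\tau}-\omega_i)\,\sigma_i(\tau)\le2M^{-2}\cdot O(MR^{2d}).$$
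The SOS polynomial $\sum_i\omega_i\sigma_i$ has degree at most $2r$ and is therefore within $O(rR^{2d}/M)=O(1/C_1)$ of $P$ on $\Gamma_R$. For large $C_1$, this contradicts Lemma 10. ∎

**What is different about hyperplanes?** The construction in Section 4 only has to test whether a coordinate lies in a given cell, which is an equality test. A non-SOS hyperplane section forces the weights to locate a point relative to an arbitrary line. Equation (8) shows that two points on a random line can be moved almost independently, so a few fixed weights cannot do this.

### 5.3 Arbitrary formats

*Proof of Theorem 4.* Put $l=m-1$ and $k=n-m$. After a rotation, $P_s(\tau)=p(1,s,\tau)$ is not SOS in $\tau\in\mathbb R^l$ for all $s$ in a small closed ball $S\subset\mathbb R^k$ about the origin. We may assume $\|s\|_1\le1$ on $S$. Suppose a format of size $r\le K^{1/(3\theta)}$ certifies $\mathcal O_\kappa(p)$. Then
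$$P_s\big(K(t-As-b)\big)=\operatorname{tr}\big(Q(A,b)\,\Phi(s,t)\big)$$
for $A\in[0,1]^{l\times k}$, $b\in[-3,3]^l$, $s\in S$ and $t\in[0,1]^l$. Choose each certificate to have least Frobenius norm. This makes $Q$ semialgebraic, and hence measurable.

**Normalization.** Compress all matrices to the span of the ranges of these $\Phi(s,t)$. Finitely many of them then have a positive definite sum, so the $Q(A,b)$ are bounded. Next, compress to the span of the ranges of the $Q(A,b)$. Their closed convex hull now contains a positive definite matrix of maximal determinant. After a congruence, this matrix is the identity. First-order optimality, and the bound $O(K^{2d})$ on the left side above, give
$$\operatorname{tr}Q(A,b)\le r,\qquad\operatorname{tr}\Phi(s,t)=O(K^{2d}).$$

**Smoothing.** Extend $Q$ by zero and define $\bar Q_s(u)=\int Q(A,u-As)\,dA$. This matrix is positive semidefinite, and
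$$\operatorname{tr}\big(\bar Q_s(u)\,\Phi(s,t)\big)=P_s(K(t-u))\qquad(u\in[-1,2]^l).\tag{10}$$
Write $\widehat Q(A,\xi)$ for the Fourier transform in $b$. Then
$$\widehat{\bar Q_s}(\xi)=\int\widehat Q(A,\xi)\,e^{-i(A^T\xi)\cdot s}\,dA.$$
For fixed $\xi\ne0$, the entries of $A^T\xi/|\xi|$ are $k$ orthonormal coordinates of $A$. Apply Plancherel's theorem in these coordinates, and Cauchy–Schwarz in the remaining ones, which range over a bounded set. This gives
$$\int_{\mathbb R^k}\big|\widehat{\bar Q_s}(\xi)\big|^2ds\le C|\xi|^{-k}\int\big|\widehat Q(A,\xi)\big|^2dA.$$
Multiply by $|\xi|^k$ and integrate in $\xi$. It follows that some $s\in S$ satisfies
$$\int|\xi|^k\big|\widehat{\bar Q_s}(\xi)\big|^2d\xi=O(r^2).$$
We also have $\|\bar Q_s\|_{L^2}=O(r)$. Put $j=6d\theta+3$, so that the hypothesis on $n$ reads $k-l>2j$. By the Sobolev embedding theorem, $\bar Q_s$ agrees almost everywhere with a function of $C^j$ norm $O(r)$. That function is still positive semidefinite and still satisfies (10).

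Let $D=\lceil K^{1/(3\theta)}\rceil$. Apply Jackson's theorem entrywise and add a multiple of the identity. We obtain a symmetric polynomial matrix $\widetilde Q$ of degree at most $D$ that is positive definite on $[-1,2]^l$, and within $O(r^2D^{-j})$ of $\bar Q_s$ there in operator norm. Substituting it in (10) causes an error
$$O(r^2D^{-j}K^{2d})=O(K^{-1/(3\theta)}).$$

**Extracting squares.** Let $\Delta_i$ be the leading principal minors of $\widetilde Q$, with $\Delta_0=1$. The $LDL^T$ decomposition gives
$$\widetilde Q=\sum_i\frac{v_iv_i^T}{\Delta_{i-1}\Delta_i},$$
where the entries of $v_i$ are minors of $\widetilde Q$ or zero, and so have degree at most $rD$. Apply Lemma 11 to the denominators, obtaining $t_0$ and $\Lambda=O((rD)^{l+3})$. With $u=t_0-\tau/K$, put
$$\sigma(\tau)=\sum_i\frac{v_i(u)^T\,\Phi(s,t_0)\,v_i(u)}{(\Delta_{i-1}\Delta_i)(t_0)}.$$
This polynomial is SOS of degree at most $2rD$. Let $R=C_0(rD)^{2d+2}$. On $\Gamma_R$, freezing the denominators changes each nonnegative summand by a factor $1+O(\Lambda R/K)$. The resulting error is
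$$O(\Lambda R^{2d+1}/K)=O\big((rD)^\theta/K\big)=O(K^{-1/3}).$$
Hence $\max_{\Gamma_R}|\sigma-P_s|\to0$. For large $\kappa$, this contradicts Lemma 10 applied to $\{P_s:s\in S\}$. ∎

### 5.4 Equivariant formats

*Proof of Theorem 3.* Let $Q$ certify $q(x_1,x')=p(x_1,\kappa x')$. For $v\in\mathbb R^{n-1}$, let $g_v$ be the rotation by angle $|v|$ from $e_1$ toward $(0,v)$. Define
$$F(v)=Q^{1/2}\rho(g_v)\,\Phi(e_1)^{1/2}.$$
Then $F$ is smooth and $|F(v)|^2=q(g_ve_1)$ in Frobenius norm.

On every line through the origin, $F$ is a trigonometric polynomial of degree at most $D$, where $D$ is the largest frequency of a plane rotation in $\rho$. Restricting $\rho$ to $SO(3)$ shows that the size satisfies $r\ge2D+1$.

For an equivariant feature vector, take instead $F(v)=Q^{1/2}\phi(g_ve_1)$. The coordinates of $\phi$ span a sum of spaces of spherical harmonics. We may then take $D$ to be the largest degree occurring, and the dimension of that harmonic space gives $r=\Omega(D^{n-2})$.

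In both cases it remains to prove $D=\Omega(\kappa)$. Since $q$ is not constant on the sphere, $D\ge1$. Suppose $D/\kappa\to0$ along a sequence. Put
$$G(v)=\Big(\frac{\sin(D|v|)}{D\sin|v|}\Big)^dF(v).$$
The scalar factor is a polynomial in $\cos|v|$, so $G$ is smooth. From $|F(v)|=O\big((1+\kappa|\sin|v||)^d\big)$ we get $|G|=O((\kappa/D)^d)$.

On lines through the origin, $G$ is a trigonometric polynomial of degree at most $(d+1)D$. Bernstein's inequality bounds its derivative of order $d+1$ along these lines by $O(D\kappa^d)$. If $G_d$ is its Taylor polynomial of degree $d$ at the origin, then for each fixed $\tau$,
$$|G(\tau/\kappa)-G_d(\tau/\kappa)|=O(D/\kappa)\to0,\qquad|G(\tau/\kappa)|^2\to p(1,\tau).$$
Thus $p(1,\tau)$ is a pointwise limit of SOS polynomials of degree at most $2d$. It is therefore SOS, a contradiction. ∎

**Implications of these results.** The format of Theorem 6 can be written as a feature vector $(\sqrt{w_i}\,x^{[d]})_i$ of the same size. So, for every positive non-SOS form, requiring a rotation-equivariant feature vector raises the size from at most $\kappa^{n-3+o(1)}$ to $\Omega(\kappa^{n-2})$. In the setting of Theorem 1, part 2, the gap is superpolynomial.

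Full $SL(n,\mathbb R)$-equivariance is more restrictive still. Such a format, if it certified $p$, would certify $\mathcal O_\kappa(p)$ for every $\kappa$. By Theorem 3, it cannot certify any positive non-SOS form.

## 6 Conclusion

Choosing features for an augmented dataset can reduce the size of positivity certificates from polynomial to nearly polylogarithmic in the condition number. For weighted SOS formats, and apart from one boundary case, subpolynomial size is possible exactly when all hyperplane sections are SOS. When the form itself is not SOS, the saving requires giving up rotation-equivariance.

These results concern the existence and size of certificates. The weights we construct are discontinuous, and we do not claim that training finds them. The upper bounds also require a fixed margin before augmentation, so they do not approximate the entire nonnegative cone.

Two questions remain open. The first is to determine the exponent in the polynomial regime. The second is whether a single non-SOS hyperplane section forces polynomial size for arbitrary formats. We have proved this for weighted formats in every dimension, but for arbitrary formats only when a section of large codimension fails to be SOS.
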